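# Sharp Stability of Blind Deconvolution under Random Masks: Three Masks Suffice for Spread Signals, and Sparse Signals Need More

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many random masks are needed to recover a unit vector $x\in\mathbb C^n$ stably from $h\circledast(d_l\odot x)$, $l=1,\dots,L$, when the kernel $h$ is unknown and invertible. Earlier guarantees require $L\gtrsim\log^2 n$. We identify a stability constant $\kappa$ that determines the optimal amplification of $\ell_2$-bounded noise up to a factor of four. For unimodular masks, including random signs, we prove that $\kappa\to1-2/L$ in probability when $L\ge2$ is fixed and $\|x\|_\infty\log n\to0$. Thus three masks give dimension-free stability and two do not. For an arbitrary signal, $\max\{3,C\|x\|_\infty\log n\}$ masks suffice with probability $1-1/n$, and this order is optimal. In particular, signals with boundedly many spikes need order $\log n$ masks. A semidefinite program attains these guarantees at every noise level. We also find the exact limit when the kernel is invertible only on a pseudorandom set of frequencies.

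## 1. Introduction

### 1.1. Problem Setup

We consider the observations
$$y_l=h\circledast(d_l\odot x)+Z_l,\qquad l=1,\dots,L,\tag{1.1}$$
where $\circledast$ is circular convolution on $\mathbb Z_n$, $\odot$ is the entrywise product, and $n,L\ge2$. The masks $d_l$ are known. The kernel $h$, the unit vector $x$ and the noise $Z=[Z_1,\dots,Z_L]$ are unknown. The signal is fixed before the masks are drawn, while the noise may be adversarial.

**Definition 1.1.** The entries of the masks are independent copies of a complex random variable $g$ with $|g|=1$ and $\mathbb Eg=0$.

This is the case $\nu=1$ of the model of Li and Xia [9]. It contains their Rademacher and quaternary masks.

Let $\xi_j=(d_{1,j},\dots,d_{L,j})^T$ and $\omega=e^{-2\pi\mathrm i/n}$. Define an isometry $V:\mathbb C^n\to(\mathbb C^L)^n$, a unitary map $\mathcal F$ of $(\mathbb C^L)^n$, and vectors $u_k\in\mathbb C^L$ by
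$$(Vz)_j=\frac{z_j\xi_j}{\sqrt L},\qquad(\mathcal F\alpha)_k=\frac1{\sqrt n}\sum_j\omega^{kj}\alpha_j,\qquad u_k=\sum_j\omega^{kj}x_j\xi_j .$$
Write $|\cdot|$ for the Euclidean or Frobenius norm, and let $\hat h_k=\sum_j\omega^{kj}h_j$. After a Fourier transform and a rescaling, (1.1) reads
$$Y_k=\hat h_k(\mathcal FVx)_k+R_k,\qquad|R|=\tau:=|Z|/\sqrt L .$$

We assume that $|\hat h_k|\ge a>0$ on a known nonempty set $\Omega\subseteq\mathbb Z_n$. The main case is $\Omega=\mathbb Z_n$.

**Definition 1.2.** The *stability constant* $\kappa\in[0,1]$ is given by
$$\kappa^2=\min_{z\perp x,\ |z|=1}\ \min_{s\in\mathbb C^\Omega}\ \sum_{k\in\Omega}\big|(\mathcal FVz)_k-s_k(\mathcal FVx)_k\big|^2 .\tag{1.2}$$

It measures the part of a change in the signal that no change in the kernel can imitate. Theorem 2.4 shows that the best possible noise amplification at $x$ lies between $1/(a\kappa)$ and $4/(a\kappa)$. We ask two questions.

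1. Can $\kappa$ stay bounded away from zero when $L$ is fixed and $n\to\infty$? If so, what are the smallest such $L$ and the limit of $\kappa$?
2. How does the necessary number of masks depend on the shape of $x$? In particular, are sparse signals easier than spread ones?

### 1.2. Related Works

#### 1.2.1. General Signal Case

Tang and Recht [13] and Bahmani and Romberg [2] recover $\hat hx^T$ by nuclear norm minimization. The condition in [2] is
$$L\gtrsim\mu\log^2n\,\log(n/\mu)\log\log n,\qquad\mu=\|\hat h\|_\infty^2/|h|^2 .$$
Under this condition, Li and Xia [9, Theorems 2.1 and 2.2] show that a constrained least squares program amplifies the noise by $O(\sqrt n)$. They also show that this factor is nearly attained by that program.

The closest result is that of Ling and Strohmer [11, Theorem 3.1]. Like us, they assume that the kernel is invertible on a known set of frequencies. They obtain recovery under small noise from $L\gtrsim(n/|\Omega|)\log^2n$ masks. For related calibration models, optimal counts for generic uniqueness are given in [10]. For phase retrieval, Huang and Li [7] recently showed that PhaseLift succeeds with $O(\log n)$ masks. We know of no earlier dimension-free stability guarantee for (1.1), without a subspace prior, that uses a bounded number of masks.

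#### 1.2.2. Sparse Signal Case

For a short kernel and a signal with separated spikes, [9, Theorem 2.3] estimates $h$ to constant accuracy from $L\gtrsim\|x\|_\infty^{-2}\log n$ masks, without assuming invertibility. This bound improves as the signal concentrates, which suggests that sparsity reduces the number of masks. No matching necessary condition is given there.

#### 1.2.3. Random Matrix Methods

The constant $\kappa$ is the sine of an angle between two random subspaces. For independent subspaces of Fourier type, the bulk of the angles follows Wachter's law [1, 5, 8]. Here we need an extreme angle. Moreover, the two subspaces are built from the same masks, one of them nonlinearly, and they always share the vector $Vx$.

We use three ideas from earlier work. Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [3] bound Gaussian matrix series, viewed as multiplication operators, in terms of the number operator. Differential inequalities for the trace exponential appear in [6, 12]. Our Gaussian approximation follows the characteristic function method of Tikhomirov [14].

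### 1.3. Our Contributions

Theorems 2.1 and 2.2 answer Question 1. For spread signals and $\Omega=\mathbb Z_n$, the limit of $\kappa$ is $1-2/L$ for every mask law. For a pseudorandom $\Omega$ of density $\theta$, the limit is positive exactly when $\theta(L-1)>1$. This is the threshold at which the $L|\Omega|$ equations outnumber the $n+|\Omega|$ unknowns.

Corollary 2.1 and Theorem 2.3 answer Question 2. At failure probability $1/n$, the optimal number of masks as a function of $\|x\|_\infty$ has order $1+\|x\|_\infty\log n$. It grows as the signal concentrates.

For well-conditioned kernels and spread signals, the number of masks therefore falls from order $\log^2n$ in [11] to three. The noise amplification for $x$ falls from $\sqrt n$ in [9] to a constant.

### 1.4. Notations and Definitions

Put $\operatorname{dist}(x,x')=\min_{|c|=1}|x-cx'|$ and
$$\theta=\frac{|\Omega|}n,\qquad\rho=1-\theta+\frac\theta L,\qquad\eta=\max\Big\{\|x\|_\infty,\ \max_{j\ne0}\Big|\frac1n\sum_{k\in\Omega}\omega^{kj}\Big|\Big\}.$$
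Then $n^{-1/2}\le\eta\le1$, and $\eta=\|x\|_\infty$ when $\Omega=\mathbb Z_n$. Define
$$\kappa_*(L,\theta)=\Big(\sqrt{(1-\rho)(1-1/L)}-\sqrt{\rho/L}\Big)_+ .$$
We have $\kappa_*(L,1)=1-2/L$, and $\kappa_*(L,\theta)>0$ if and only if $\theta(L-1)>1$.

Let $p(u)$ be the orthogonal projection of $\mathbb C^L$ onto $\mathbb Cu$. Let $P$ be the projection for which $\mathcal FP\mathcal F^*$ is block diagonal, with blocks $p(u_k)$ for $k\in\Omega$ and $I$ for $k\notin\Omega$. Then $PVx=Vx$ and
$$1-\kappa^2=\max_{z\perp x,\ |z|=1}z^*V^*PVz .\tag{1.3}$$
So $1-\kappa^2$ is the second largest eigenvalue of $V^*PV$.

For random scalars, vectors or matrices, put $\langle f,f'\rangle=\mathbb E\operatorname{tr}f^*f'$ and $\|f\|^2=\mathbb E|f|^2$. The operator norm of a matrix is $\|\cdot\|_{\rm op}$. Let $\mathbb E_j$ integrate out $\xi_j$ only, and set
$$\Delta_j=I-\mathbb E_j,\qquad N=\sum_j\Delta_j,\qquad\mathcal E(f)=\langle f,Nf\rangle=\sum_j\|\Delta_jf\|^2 .$$
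Let $\delta_jf$ be the change in $f$ when $\xi_j$ is replaced by an independent copy, and let $\mathbb E'$ integrate out the copy. Then
$$Nf=-\sum_j\mathbb E'\delta_jf,\qquad\langle f,Nf'\rangle=\frac12\sum_j\langle\delta_jf,\delta_jf'\rangle .$$

The $\Delta_j$ are commuting orthogonal projections. Let $f^{\le m}$ be the projection of $f$ onto the spectral subspace $N\le m$. This subspace is spanned by the functions that depend on at most $m$ of the $\xi_j$, and we say that its elements have *degree at most $m$*. For such functions,
$$\mathcal E(f)\le m\|f\|^2,\qquad\Big\|\sum_j\Delta_jf_j\Big\|^2\le m\sum_j\|f_j\|^2 .\tag{1.4}$$
The second inequality is the dual of the first. Functions may also depend on auxiliary variables independent of the masks.

### 1.5. Organization

Section 2 states the results. Sections 3–6 prove the four theorems, and Section 7 proves the main lemma.

## 2. Main Results

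Throughout, the masks satisfy Definition 1.1, and $x$ and $\Omega$ are deterministic.

### 2.1. General Signal Case

The first theorem holds in every dimension and for every number of masks.

**Theorem 2.1.** *For every $\epsilon>0$ there is $c_\epsilon>0$, depending only on $\epsilon$, such that*
$$\mathbb P\big(\kappa<\kappa_*(L,\theta)-\epsilon\big)\le n\exp(-c_\epsilon L/\eta).$$

*Proof.* See Section 3. ∎

The next theorem shows that $\kappa_*$ cannot be increased.

**Theorem 2.2.** *Fix $L\ge2$, and consider a sequence of instances with $\eta\to0$ and $\theta\to\theta_0>0$. Then $\mathbb P(\kappa>\kappa_*(L,\theta_0)+\epsilon)\to0$ for every $\epsilon>0$. If moreover $\eta\log n\to0$, then*
$$\kappa\longrightarrow\kappa_*(L,\theta_0)\quad\text{in probability.}$$
*In particular, the limit is $1-2/L$ when $\Omega=\mathbb Z_n$.*

*Proof.* See Section 4. ∎

Taking $\epsilon=1/12$ in Theorem 2.1 and applying Theorem 2.4 below gives the following guarantee.

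**Corollary 2.1.** *There is an absolute constant $C$ with the following property. If $\Omega=\mathbb Z_n$ and*
$$L\ge\max\{3,\ C\|x\|_\infty\log n\},$$
*then $\kappa\ge1/4$ with probability at least $1-1/n$. On this event, for all kernels with $\min_k|\hat h_k|\ge a$ and all noise matrices $Z$, the estimator of Section 2.3 satisfies*
$$\operatorname{dist}(x^\#,x)\le\frac{16\,|Z|}{a\sqrt L}.$$

**Remark 2.1.** A random set $\Omega$ contributes $O(\sqrt{\log n/n})$ to $\eta$ with high probability. Some condition on $\Omega$ is needed. If $n$ is even, $\Omega$ consists of the even frequencies and $\xi_j=\xi_{j+n/2}$, then $e_j-e_{j+n/2}$ is invisible on $\Omega$. With a fixed number of Rademacher masks there are many such $j$, so $\kappa=0$ with probability tending to one. For an arbitrary $\Omega$, such as a low-pass band, Theorem 2.1 still gives $\kappa\ge\sqrt\theta/2$ with probability $1-1/n$ once $L\ge C_\theta\log n$.

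**Remark 2.2.** The constant $c_\epsilon$ comes from a compactness argument, and we do not compute it.

### 2.2. Sparse Signal Case

The term $\|x\|_\infty\log n$ in Corollary 2.1 is necessary.

**Theorem 2.3.** *Let $\Omega=\mathbb Z_n$.*

*(a) Let $x$ be $K$-sparse and let $q\ge2$ be an integer. With probability at least $1-K^2q^{KL}/n$, we have $\kappa\le2\pi/q$. If $g$ takes at most $q$ values, then with the same probability $\kappa=0$, and a translate of $x$ with disjoint support, paired with a translate of $h$, produces the same noiseless data as $(h,x)$.*

*(b) Let the masks be Rademacher, let $t$ be even with $t^2\mid n$, and let $x$ be the normalized indicator of the subgroup of order $t^2$, so that $\|x\|_\infty=1/t$. For every $\epsilon>0$ there is $C_\epsilon$, depending only on $\epsilon$, such that*
$$\mathbb P(\kappa\le\epsilon)\ge\exp(-C_\epsilon L/\|x\|_\infty).$$

*Proof.* See Section 5. ∎

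**Remark 2.3.** By (b), the exponent $L/\eta$ in Theorem 2.1 has the right order, and failure probability $1/n$ forces $L\gtrsim\|x\|_\infty\log n$ for these signals. When $n$ is a power of two, they cover all possible values of $\|x\|_\infty$ up to a factor of two.

**Remark 2.4.** By (a), every signal with boundedly many spikes needs order $\log n$ masks for every mask law, even at success probability $1/2$. The competing signal is a translate of $x$, so knowing that $x$ is sparse does not help. Prior knowledge of the support of $h$ is a different assumption and is not covered. For $K\le n^{1/3}$ spikes of equal size and constant failure probability, our results leave a gap between $1+K^{-1}\log n$ and $1+K^{-1/2}\log n$.

### 2.3. Recovery Algorithm

As in [11], we treat $s_k=1/\hat h_k$ as the unknown. Define the linear map
$$\mathcal B(s,z)=\big((\mathcal FVz)_k-s_kY_k\big)_{k\in\Omega}.$$
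For a Hermitian matrix $W$ on $\mathbb C^\Omega\oplus\mathbb C^n$, let $W_s$ and $W_z$ be its diagonal blocks. Solve
$$\min_{W\succeq0}\ \operatorname{tr}(\mathcal BW\mathcal B^*)\quad\text{subject to}\quad\operatorname{tr}W_z=1,\qquad(W_s)_{kk}\le a^{-2}\ \ (k\in\Omega),\tag{2.1}$$
and let $x^\#$ be a leading unit eigenvector of $W_z$. The next theorem is deterministic.

**Theorem 2.4.** *(a) If $|\hat h_k|\ge a$ on $\Omega$ and $\kappa>0$, then $\operatorname{dist}(x^\#,x)\le4\tau/(a\kappa)$ for every noise matrix.*

*(b) Suppose that an estimator has error at most $\Lambda\tau$ for all such kernels, all noise matrices and all unit signals in some neighborhood of $x$. Then $\Lambda a\kappa\ge1$.*

*(c) Suppose that $\|\hat h\|_\infty\le b$, and let $\hat h_k^\#$ minimize $|Y_k-c(\mathcal FVx^\#)_k|$ over $|c|\le b$. With the global phase of $x^\#$ aligned to $x$,*
$$\Big(\frac1n\sum_k\frac{|u_k|^2}L\,|\hat h^\#_k-\hat h_k|^2\Big)^{1/2}\le2\tau+2b\operatorname{dist}(x^\#,x).$$

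*Proof.* See Section 6. ∎

**Remark 2.5.** The weights $|u_k|^2/L$ in (c) average to one. They are unavoidable even when $x$ is known, because the left side is the distance between the noiseless data of $(h^\#,x)$ and $(h,x)$.

**Remark 2.6.** Without noise, $p(u_k)=p(Y_k)$ on $\Omega$, so $P$ can be computed from the data. The iteration $z\mapsto V^*PVz$ fixes $x$, contracts $x^\perp$ by the factor $1-\kappa^2$, and costs $2L$ fast Fourier transforms per step. For three masks, $\Omega=\mathbb Z_n$ and a spread signal, this factor tends to $8/9$.

## 3. Proof of Theorem 2.1

For a random $\alpha\in(\mathbb C^L)^n$, define
$$(\Pi\alpha)_j=\Delta_j\alpha_j,\qquad S\alpha=\sum_j\bar x_j\,\mathbb E_j[\alpha_j\xi_j^*]\in\mathbb C^{L\times L}.$$
The operator $\Pi$ is an orthogonal projection. We will see that every random vector $Vz$ lies within angle $\arcsin L^{-1/2}$ of its range. On the low-degree part of that range, $P$ behaves like the scalar $\rho$, with a correction expressed by $S$. Adding the two angles produces $\kappa_*$.

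The adjoint of $S$ is $(S^*A)_j=x_j(\mathbb E_jA)\xi_j$. Since $\mathbb E\xi_j=0$ and $\mathbb E\xi_j\xi_j^*=I$,
$$SS^*=\sum_j|x_j|^2\mathbb E_j,\qquad S\Pi=S.\tag{3.1}$$
Thus $S$ is a contraction. It lowers degrees by one, and $S^*$ raises them by one.

Asymptotic statements refer to a fixed $L$ and a sequence of instances $(n,x,\Omega,g)$ with $\eta\to0$. We write $f\approx f'$ if $\|f-f'\|\to0$. Call $f$ *regular* if $\|f\|=O(1)$ and $f\approx f^{\le m}$ for some positive integers $m$ with $m\eta\to0$. Regularity is preserved by linear combinations, by $\Pi$ and by $V$.

Since $\|f-f^{\le m}\|^2\le\mathcal E(f)/m$, a sequence with $\|f\|=O(1)$ and $\eta\mathcal E(f)\to0$ is regular: take $m=\lceil\sqrt{(1+\mathcal E(f))/\eta}\,\rceil$.

For regular $\alpha$ we have
$$S\alpha\approx\sum_j\bar x_j\alpha_j\xi_j^* .\tag{3.2}$$
Indeed, both sides are uniformly bounded linear functions of $\alpha$, so we may assume that $\alpha$ has degree at most $m$. The difference is $\sum_j\bar x_j\Delta_j(\alpha_j\xi_j^*)$, whose squared norm is at most $(m+1)L\eta^2\|\alpha\|^2$ by (1.4).

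We also need a smooth majorant of $P$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $0<r\le1$, put
$$p_r(u)=p(u)+\chi(|u|/r)\,(I-p(u)).$$
Define $P_r$ like $P$, with $p_r$ in place of $p$. Then $P\preceq P_r\preceq I$.

**Lemma 3.1.** *Let $\alpha=\Pi\alpha$ be regular, and fix $r\in(0,1]$. Then*

*(a)* $\displaystyle\langle\alpha,P\alpha\rangle=\rho\|\alpha\|^2+\frac\theta{L+1}\Big(\|\operatorname{tr}S\alpha\|^2-\frac1L\|S\alpha\|^2\Big)+o(1)$;

*(b)* $\langle\alpha,(P_r-P)\alpha\rangle\le r^2\|\alpha\|^2+o(1)$;

*(c)* $n^{-1}\sum_k\mathbb P(|u_k|\le r)\le r^2+o(1)$.

*Proof.* See Section 7. ∎

**Lemma 3.2.** *There is $C=C(L,r)$ such that $\|\delta_jP_r\|_{\rm op}\le C|x_j|$ and $\|N(V^*P_rV)\|_{\rm op}\le C$ almost surely.*

*Proof.* The function $p_r$ is smooth, and it is homogeneous of degree zero for $|u|\ge r$. Hence its first two real derivatives are bounded, and so is $Dp_r(u)[u]$. We have $|\delta_ju_k|\le2\sqrt L|x_j|$, which gives the first claim. Also $\sum_j\mathbb E'\delta_ju_k=-u_k$, so Taylor's formula gives
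$$Np_r(u_k)=Dp_r(u_k)[u_k]+O\Big(\sum_j|x_j|^2\Big).$$
Thus $\|NP_r\|_{\rm op}=O(1)$.

Expand $\delta_j(V^*P_rV)$ into seven terms, apply $\mathbb E'$, and sum over $j$. Only column $j$ of $\delta_jV$ is nonzero, and it has length at most $2$.

- The three terms with one difference have bounded sums, because $NV=V$ and $NP_r$ is bounded.
- The two terms containing both $\delta_jV^*$ and $\delta_jV$ are bounded multiples of $e_je_j^*$. They sum to a bounded diagonal matrix.
- The term $(\delta_jV)^*(\delta_jP_r)V$ is supported on row $j$, which has length $O(|x_j|)$. Its sum has bounded Frobenius norm. The last term is its adjoint. ∎

Put $\lambda_L=1-\kappa_*(L,\theta)^2$. By the addition formula for the cosine,
$$\lambda_L=\sin^2\min\Big\{\frac\pi2,\ \arcsin\sqrt\rho+\arcsin\frac1{\sqrt L}\Big\}.\tag{3.3}$$
Hence $\sqrt\rho\le\sqrt{\lambda_L}\le\sqrt\rho+L^{-1/2}$, and so
$$1-\theta\le\lambda_L\le1-\theta+4L^{-1/2}.\tag{3.4}$$
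Fix $\epsilon\in(0,1)$. By uniform continuity, choose $r=r(\epsilon)\in(0,1]$ so that replacing $\rho$ by $\min\{1,\rho+r^2\}$ changes (3.3) by at most $\epsilon/2$, for all $L$ and $\theta$.

**Lemma 3.3.** *There is $C_L=C(L,\epsilon)$ such that every square integrable function $z$ of the masks with values in $x^\perp$ satisfies*

*(a)* $\langle Vz,P_rVz\rangle\le(\lambda_L+\epsilon)\|z\|^2+C_L\,\eta\,\big(\|z\|^2+\mathcal E(z)\big)$;

*(b)* $\langle Vz,P_rVz\rangle\le(1+\epsilon)(1-\theta+10L^{-1/2})\|z\|^2+(1+1/\epsilon)\,\mathcal E(z)$.

*Proof.* (a) Suppose that no constant works. Normalize $\|z\|=1$, so that the left side is at most $1$. We obtain a sequence of instances with
$$\eta(1+\mathcal E(z))\to0,\qquad\langle Vz,P_rVz\rangle>\lambda_L+\epsilon .$$
Then $z$ is regular, and so is $\alpha=\Pi Vz$. The coordinates of $\xi_j$ are orthonormal random variables, so Bessel's inequality gives
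$$\|Vz-\alpha\|^2=\frac1L\sum_j\|\mathbb E_j[z_j\xi_j]\|^2\le\frac1L .$$
Thus $\|\alpha\|^2\ge1-1/L$. By (3.1) and (3.2), $\operatorname{tr}S\alpha=\operatorname{tr}SVz\approx\sqrt L\,x^*z=0$. Lemma 3.1 now yields
$$\langle\alpha,P_r\alpha\rangle\le(\rho+r^2)\|\alpha\|^2+o(1).$$

Define $\phi,\phi'\in[0,\pi/2]$ by $\sin^2\phi=\langle Vz,P_rVz\rangle$ and $\sin^2\phi'=\langle\alpha,P_r\alpha\rangle/\|\alpha\|^2$. The Cauchy–Schwarz inequality for the nonnegative forms $P_r$ and $I-P_r$ gives
$$\sqrt{1-1/L}\le\|\alpha\|=\frac{\langle Vz,\alpha\rangle}{\|\alpha\|}\le\sin\phi\sin\phi'+\cos\phi\cos\phi'=\cos(\phi-\phi').$$
Hence $\phi\le\phi'+\arcsin L^{-1/2}$. By the choice of $r$, we get $\sin^2\phi\le\lambda_L+\epsilon/2+o(1)$, a contradiction.

(b) First let $z\perp x$ be a deterministic unit vector, and put $v_k=\sum_j\omega^{kj}z_j\xi_j$. For fixed $k$, the coordinate pairs $(u_{kl},v_{kl})$ are independent over $l$. Each coordinate has second absolute moment $1$ and fourth absolute moment at most $3$, and $\mathbb E\bar u_{kl}v_{kl}=x^*z=0$. Therefore
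$$\mathbb E|u_k^*v_k|^2\le3L,\qquad\mathbb E|v_k|^4\le3L^2,\qquad\mathbb P(|u_k|^2<L/2)\le8/L .$$
Since $r^2\le L/2$,
$$\mathbb E\,v_k^*p_r(u_k)v_k\le\frac2L\mathbb E|u_k^*v_k|^2+\mathbb E\big[|v_k|^2\mathbf 1_{|u_k|^2<L/2}\big]\le6+\sqrt{24L}\le10\sqrt L .$$
For $k\notin\Omega$ we use $\mathbb E|v_k|^2=L$. As $(\mathcal FVz)_k=v_k/\sqrt{nL}$, this gives $\langle Vz,P_rVz\rangle\le1-\theta+10L^{-1/2}$.

For random $z$, write $z=\mathbb Ez+(z-\mathbb Ez)$. Use the triangle inequality for $\|P_r^{1/2}V\cdot\|$, the bound $(s+t)^2\le(1+\epsilon)s^2+(1+1/\epsilon)t^2$, and the Efron–Stein inequality $\|z-\mathbb Ez\|^2\le\mathcal E(z)$. ∎

The next lemma converts such inequalities into tail bounds. In it, $N$ and $\mathcal E$ refer to any finite family of independent variables.

**Lemma 3.4.** *Let $X$ be a bounded Hermitian random matrix of size at most $n$, and let $\gamma,D>0$. Suppose that $\|NX\|_{\rm op}\le D$ almost surely, and that $\langle z,Xz\rangle\le\Lambda\|z\|^2+\gamma\,\mathcal E(z)$ for all square integrable $z$. Then, for $t>0$,*
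$$\mathbb P(\lambda_{\max}(X)\ge\Lambda+t)\le n\exp\big(-2t^2/(\gamma D)\big).$$

*Proof.* For real $s,s'$, Cauchy–Schwarz gives $(e^{s/2}-e^{s'/2})^2\le\frac14(s-s')(e^s-e^{s'})$. Sum this over the pairs of eigenvalues of two Hermitian matrices $H,H'$, weighted by the squared moduli of the inner products of their eigenvectors. The result is
$$\operatorname{tr}\big[(e^{H/2}-e^{H'/2})^2\big]\le\tfrac14\operatorname{tr}\big[(H-H')(e^H-e^{H'})\big].$$
Put $G(\beta)=\mathbb E\operatorname{tr}e^{\beta X}$ for $\beta\ge0$. Applying the last inequality to $\beta X$ and its resampled versions gives
$$\mathcal E(e^{\beta X/2})\le\frac\beta4\,\mathbb E\operatorname{tr}\big[(NX)e^{\beta X}\big]\le\frac{\beta D}4G(\beta).$$
Now apply the hypothesis to each column of $e^{\beta X/2}$ and add. This yields $G'(\beta)\le(\Lambda+\gamma D\beta/4)G(\beta)$, so $G(\beta)\le n\exp(\Lambda\beta+\gamma D\beta^2/8)$. Markov's inequality with $\beta=4t/(\gamma D)$ finishes the proof. ∎

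*Proof of Theorem 2.1.* **Step 1: Split the masks into groups of bounded size.** Let $L_0=\lceil400/\epsilon^2\rceil$ and $C=\max_{2\le\ell<2L_0}C_\ell$. If $L<L_0$, use a single group. Otherwise, partition the masks into groups $J$ with $L_0\le|J|<2L_0$.

Let $X_J$ be the compression to $x^\perp$ of the matrix $V^*P_rV$ formed from the masks in $J$ alone, and put $X=\sum_J|J|X_J$. If $u^J$ is the restriction of $u\in\mathbb C^L$ to $J$, then $p(u)\preceq\bigoplus_Jp(u^J)\preceq\bigoplus_Jp_r(u^J)$. By (1.3),
$$L(1-\kappa^2)\le\lambda_{\max}(X).\tag{3.5}$$

**Step 2: Bound each group.** If $L<L_0$ and $C\eta>\epsilon$, then $L/\eta\le L_0C/\epsilon$. The claimed probability bound then exceeds $1$ once $c_\epsilon$ is small enough, so we may discard this case. In all other cases,
$$\langle z,X_Jz\rangle\le(\lambda_L+3\epsilon)\|z\|^2+2C\epsilon^{-2}\eta\,\mathcal E_J(z),\tag{3.6}$$
where $\mathcal E_J$ is taken with respect to the variables $\xi_j^J$, $j\in\mathbb Z_n$.

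To see this, condition on the other groups. If $C\eta\le\epsilon$, use Lemma 3.3(a) and the bound $\lambda_{|J|}\le\lambda_L+\epsilon$. That bound is trivial for a single group and follows from (3.4) otherwise. If $C\eta>\epsilon$, then $|J|\ge L_0$. In that case use Lemma 3.3(b), (3.4), and $1+1/\epsilon\le2C\epsilon^{-2}\eta$.

**Step 3: Apply Lemma 3.4.** Take all the $\xi_j^J$ as the independent variables. By (3.6) and Lemma 3.2, the hypotheses hold with
$$\Lambda=L(\lambda_L+3\epsilon),\qquad\gamma=4L_0C\epsilon^{-2}\eta,\qquad D=C'L,$$
where $C'$ depends only on $\epsilon$. Take $t=\epsilon L$. By (3.5), with probability at least $1-n\exp(-cL/\eta)$, where $c=c(\epsilon)>0$, we have $\kappa^2\ge\kappa_*^2-4\epsilon$. This implies $\kappa\ge\kappa_*-2\sqrt\epsilon$. Renaming $\epsilon$ proves the theorem. ∎

## 4. Proof of Theorem 2.2

We use the following criterion.

**Theorem 4.1** ([8, Theorem 1.7]). *Let $A,B$ be random orthogonal projections of growing size whose normalized traces converge in $L^2$ to $a_0,b_0\in(0,1)$. Suppose that, for every $s\ge1$, the normalized trace of $((A-a_0I)(B-b_0I))^s$ tends to $0$ in $L^2$. Then the empirical spectral distribution of $ABA$ converges in probability to Wachter's law. The right endpoint of the support of this law is $(\sqrt{a_0(1-b_0)}+\sqrt{b_0(1-a_0)})^2$ if $a_0+b_0\le1$, and is $1$ otherwise.*

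*Proof of Theorem 2.2.* Let $Q=VV^*$, $Q^\circ=Q-I/L$ and $P^\circ=P-\rho I$. The normalized trace of $Q$ is $1/L$. That of $P$ is $\rho-\#\{k\in\Omega:u_k=0\}/(nL)$, and the last term tends to zero in $L^2$ by Lemma 3.1(c).

Let $e$ be a uniformly random standard basis vector of $\mathbb C^{nL}$, independent of the masks. Then $\|Me\|^2=\mathbb E|M|^2/(nL)$ for every matrix $M$ determined by the masks. Put $\psi_s=(Q^\circ P^\circ)^se$.

**Step 1: For every fixed word $M$ in $P$ and $Q$, the vector $Me$ is regular and $SMe\approx0$.** By Lemma 3.1(c), replacing $P$ by $P_r$ changes $Me$ by $O(r)+o(1)$ in norm. By Lemma 3.2, the resulting word $M_r$ satisfies $|\delta_jM_r|=O(\sqrt n|x_j|+1)$ for fixed $r$. Hence $\mathcal E(M_re)=O(1)$. Taking $m=\lceil\eta^{-1/2}\rceil$ and then letting $r\to0$ proves regularity.

By (3.2), each entry of $SMe$ equals $v^*Me$ up to $o(1)$ in norm, where $v$ is a unit vector determined by the masks. Finally, $\|v^*Me\|^2\le1/(nL)$.

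**Step 2: For all $s\ge0$, we have $\Pi P^\circ\psi_s\approx0$ and $\Pi\psi_{s+1}\approx\psi_{s+1}$.** The matrix $Q^\circ$ is block diagonal, and its $j$th block is a centered function of $\xi_j$. It therefore maps $\ker\Pi$ into the range of $\Pi$. So the first relation implies the second.

We prove the first by induction. For $s=0$, we have $\Pi e=0$ and
$$\|\Pi P_re\|^2\le\frac1n\sum_j\mathbb E\|\delta_jP_r\|_{\rm op}^2=O(1/n).$$
Letting $r\to0$ gives $\Pi P^\circ e\approx0$.

For $s\ge1$, put $\alpha=\Pi\psi_s$. Then $\alpha\approx\psi_s$ by induction, and $S\alpha\approx0$ by Step 1. Polarizing Lemma 3.1(a) gives $\langle\alpha',P^\circ\alpha\rangle\to0$ for every regular $\alpha'=\Pi\alpha'$. The choice $\alpha'=\Pi P^\circ\psi_s$ shows that $\|\alpha'\|^2\to0$.

**Step 3: Conclusion.** Fix $s\ge1$, and let $T$ be the normalized trace of $(Q^\circ P^\circ)^s$. It is the average of $e^*\psi_s$ over $e$, so it is regular. By Step 2,
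$$\|T\|^2=\langle Te,\psi_s\rangle=\langle\Pi(Te),\psi_s\rangle+o(1).$$
Since $m/n\le m\eta^2$,
$$\|\Pi(Te)\|^2=\frac{\mathcal E(T)}n\le\frac mn\|T\|^2+\|T-T^{\le m}\|^2\to0 .$$
Thus $T\to0$ in $L^2$, and Theorem 4.1 applies to $QPQ$. The right endpoint of the limit law is $1-\kappa_*(L,\theta_0)^2$.

For every $\epsilon>0$, with probability tending to one, at least two eigenvalues of $QPQ$ exceed this endpoint minus $\epsilon$. The matrices $QPQ$ and $V^*PV$ have the same nonzero eigenvalues, so (1.3) gives the first claim. Theorem 2.1 then gives the second. ∎

## 5. Proof of Theorem 2.3

For every $f\in\mathbb C^n$, the componentwise convolution $f\circledast Vx$ lies in the range of $P$. Hence
$$\kappa\,|z-xx^*z|\le|Vz-f\circledast Vx|\qquad\text{for all }z,f\in\mathbb C^n.\tag{5.1}$$

(a) Let $T$ be the support of $x$. Since $T-T$ has at most $K^2$ elements, a greedy choice gives $M\ge n/K^2$ disjoint translates of $T$, the first being $T$ itself. Divide the unit circle into $q$ equal arcs. To each translate assign the list of the arcs that contain its mask entries.

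These $M$ lists are independent and identically distributed, with at most $q^{KL}$ possible values. At most $q^{KL}$ of them can differ from all the others. By symmetry, the first does so with probability at most $q^{KL}/M$.

Outside this event, there is a translate $T+s$ disjoint from $T$ with $|d_{l,j+s}-d_{l,j}|\le2\pi/q$ for all $l$ and all $j\in T$. Apply (5.1) with $f=e_s$ and $z=e_s\circledast x$ to get $\kappa\le2\pi/q$.

If $g$ takes at most $q$ values, list the values in place of the arcs. Then $Vz=e_s\circledast Vx$. So $\kappa=0$, and $(e_{-s}\circledast h,z)$ has the same noiseless data as $(h,x)$.

(b) We use a Dirac comb, the extremal example for the discrete uncertainty principle [4]. Let $H_0\subset H$ be the subgroups of orders $t$ and $t^2$, and take $z=f=t^{-1/2}\mathbf 1_{H_0}$. Then $|z-xx^*z|^2=1-1/t\ge1/2$.

For a coset $B$ of $H_0$ in $H$, put $\sigma_l(B)=\sum_{j\in B}d_{l,j}$. The vector $f\circledast(d_l\odot x)$ equals $t^{-3/2}\sigma_l(B)$ on $B$ and vanishes outside $H$.

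Consider the event that, for every $l$, we have $d_l=1$ on $H_0$ and $|\sigma_l(B)|\le\epsilon\sqrt{t/2}$ for the other $t-1$ cosets. On this event the two terms on the right of (5.1) agree on $H_0$, and
$$|Vz-f\circledast Vx|^2\le t^2\cdot t^{-3}\cdot\epsilon^2t/2=\epsilon^2/2 .$$
Hence $\kappa\le\epsilon$.

The probability that a sum of $t$ signs has modulus at most $\epsilon\sqrt{t/2}$ is positive for every even $t$, and it has a positive limit as $t\to\infty$. It is therefore at least some $c(\epsilon)>0$. By independence, our event has probability at least $(c(\epsilon)/2)^{tL}$. ∎

## 6. Proof of Theorem 2.4

(a) The rank-one matrix generated by $((1/\hat h_k)_{k\in\Omega},x)$ is feasible for (2.1), with value at most $\tau^2/a^2$. Write a minimizer as a sum of rank-one matrices generated by vectors $(s^i,z^i)$. By (1.2),
$$\kappa|z^i-xx^*z^i|\le|\mathcal B(s^i,z^i)|+\big|(s^i_kR_k)_{k\in\Omega}\big|.$$
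Take the $\ell_2$ norm over $i$ and use $\sum_i|s_k^i|^2\le a^{-2}$. This shows that $\varepsilon:=(1-x^*W_zx)^{1/2}$ satisfies $\kappa\varepsilon\le2\tau/a$.

The largest eigenvalue of $W_z$ is at least $1-\varepsilon^2$, so the others sum to at most $\varepsilon^2$. Thus $1-\varepsilon^2\le|x^*x^\#|^2+\varepsilon^2$, and
$$\operatorname{dist}(x^\#,x)^2=2-2|x^*x^\#|\le2-2|x^*x^\#|^2\le4\varepsilon^2 .$$

(b) Let $(z,s)$ attain (1.2), and let $a'>a$. Define $x^t=(x+tz)/\sqrt{1+t^2}$. Let $\hat h^t_k=a'(1-ts_k)$ on $\Omega$ and $\hat h^t_k=0$ elsewhere. These pairs are admissible for small $t\ge0$.

The noiseless data of $(h^t,x^t)$ lie within $ta'\kappa+O(t^2)$ of those of $(h^0,x)$. On these data the estimator must return $x^t$ up to phase. Viewing the same data as a noisy observation of $(h^0,x)$ gives
$$t+O(t^2)\le\Lambda\big(ta'\kappa+O(t^2)\big).$$
Let $t\downarrow0$ and then $a'\downarrow a$.

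(c) Put $\varepsilon'=|x^\#-x|$, and let spectra act by multiplication. By the choice of $\hat h^\#$,
$$|Y-\hat h^\#\mathcal FVx^\#|\le|Y-\hat h\,\mathcal FVx^\#|\le\tau+b\varepsilon' .$$
The triangle inequality gives $|(\hat h^\#-\hat h)\mathcal FVx|\le b\varepsilon'+(\tau+b\varepsilon')+\tau$. Since $(\mathcal FVx)_k=u_k/\sqrt{nL}$, this is the claim. ∎

## 7. Proof of Lemma 3.1

Fix positive integers $m$ with $m\eta\to0$. Let $\zeta$ be a standard complex Gaussian vector in $\mathbb C^L$, independent of everything else. Define
$$b_{kl}f=\sum_i\omega^{-ki}\bar x_i\,\mathbb E_i[\bar\xi_{il}f],\qquad b'_{kl}f=\sum_i\omega^{ki}x_i\,\mathbb E_i[\xi_{il}f].$$
Call a family $(f_k)_{k\in\mathbb Z_n}$ of scalar functions of degree at most $m$ *detached* if
$$\sum_k\|f_k\|^2=O(1),\qquad\max_k\|f_k\|^2=O(m/n),\qquad\sum_{k,l}\big(\|b_{kl}f_k\|^2+\|b'_{kl}f_k\|^2\big)\to0 .$$
Detached families form a vector space, which is closed under multiplication by $\mathbf 1_\Omega(k)$. They behave as if $f_k$ were independent of $u_k$.

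**Lemma 7.1.** *Let $(f_k)$ and $(f'_k)$ be detached. Let $\varphi$ be a fixed bounded Borel function on $\mathbb C^L$ that is continuous almost everywhere. Then*
$$\sum_k\mathbb E\big[(\varphi(u_k)-\mathbb E\varphi(\zeta))\,\bar f_kf'_k\big]\to0 .$$

*Proof.* By polarization, assume $f'_k=f_k$. Fix $t\in\mathbb C^L$. Implied constants may depend on $t$ and $L$. For a given $k$, write
$$f=f_k,\qquad W=|f|^2,\qquad U_j=\operatorname{Re}(\omega^{kj}x_jt^*\xi_j),\qquad U=\sum_jU_j=\operatorname{Re}(t^*u_k).$$
The $U_j$ are independent, centered and $O(|x_j|)$. The operator $B_kf=\sum_j\mathbb E_j[U_jf]$ is a fixed linear combination of the $b_{kl}$ and $b'_{kl}$.

Put $\sigma_k^2=\mathbb EU^2$ and $F(s)=\mathbb E[e^{\mathrm isU}W]$ for $0\le s\le1$. Then
$$F'(s)=\mathrm i\sum_j\mathbb E[U_je^{\mathrm isU}\mathbb E_jW]+\mathrm i\sum_j\mathbb E[U_je^{\mathrm isU}\Delta_jW].\tag{7.1}$$

By independence, the $j$th expectation in the first sum equals
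$$\mathbb E[U_je^{\mathrm isU_j}]\,\mathbb E[e^{\mathrm is(U-U_j)}W]=\mathrm is\,(\mathbb EU_j^2)F(s)+O(|x_j|^3\|f\|^2).$$
The first part of (7.1) is therefore $-s\sigma_k^2F(s)+O(\eta\|f\|^2)$.

In the second sum, replace $e^{\mathrm isU}$ by $e^{\mathrm is(U-U_j)}$, integrate out $\xi_j$, and restore $e^{\mathrm isU}$. This gives
$$\mathbb E[U_je^{\mathrm isU}\Delta_jW]=\mathbb E\big[e^{\mathrm isU}\mathbb E_j[U_jW]\big]+O\big(|x_j|^2\,\mathbb E|\Delta_jW|\big).$$
We have $\mathbb E|\Delta_jW|\le2\,\mathbb E\big|W-|\mathbb E_jf|^2\big|\le4\|f\|\|\Delta_jf\|$. By Cauchy–Schwarz and (1.4), the errors sum to $O(\eta\sqrt m\|f\|^2)$. The main terms sum to $\mathbb E[e^{\mathrm isU}B_kW]$.

Expanding $f=\mathbb E_jf+\Delta_jf$ gives the identity
$$\mathbb E_j[U_jW]=2\operatorname{Re}\big(\bar f\,\mathbb E_j[U_jf]\big)-2\operatorname{Re}\big(\overline{\Delta_jf}\;\mathbb E_j[U_j\Delta_jf]\big)+\mathbb E_j\big[U_j|\Delta_jf|^2\big].$$
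Summing over $j$, we get $\mathbb E|B_kW|\le2\|f\|\|B_kf\|+O(\eta\,\mathcal E(f))$. Altogether,
$$|F'(s)+s\sigma_k^2F(s)|\le2\|f\|\|B_kf\|+O(m\eta\|f\|^2).$$
Integrating with the factor $e^{s^2\sigma_k^2/2}$ gives the same bound for $|F(1)-e^{-\sigma_k^2/2}\|f\|^2|$. Since $(f_k)$ is detached, these bounds sum over $k$ to $o(1)$.

Next, $\sigma_k^2=|t|^2/2+O(|\gamma_k|)$, where $\gamma_k=\sum_jx_j^2\omega^{2kj}$. The map $j\mapsto2j$ on $\mathbb Z_n$ is at most two-to-one, so Parseval's identity gives $n^{-1}\sum_k|\gamma_k|^2\le2\eta^2$. Hence $\sum_k|\gamma_k|\|f_k\|^2=O(m\eta)$. We conclude that
$$\sum_k\mathbb E\big[e^{\mathrm i\operatorname{Re}(t^*u_k)}|f_k|^2\big]=e^{-|t|^2/4}\sum_k\|f_k\|^2+o(1).$$

The left side is the Fourier transform of the finite measure $E\mapsto\sum_k\mathbb E[\mathbf 1_E(u_k)|f_k|^2]$. Along any subsequence on which the total mass converges, Lévy's continuity theorem shows that this measure converges weakly to the limiting mass times the law of $\zeta$. The lemma follows. ∎

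*Proof of Lemma 3.1.* Part (c) follows from Lemma 7.1 with $f_k=f'_k=n^{-1/2}$, because $\mathbb P(|\zeta|\le r)\le r^2$.

All quadratic forms in (a) and (b) are uniformly bounded, and $\Pi$ commutes with truncation of the degree. We may therefore assume that $\alpha$ has degree at most $m$.

**Step 1: The Fourier mass of $\alpha$ is evenly spread.** Since $\alpha_j=\Delta_j\alpha_j$, inequality (1.4) gives
$$\|(\mathcal F\alpha)_k\|^2\le\frac mn\|\alpha\|^2 .\tag{7.2}$$
Also $\langle\alpha_i,\alpha_j\rangle=\langle\Delta_j\alpha_i,\Delta_i\alpha_j\rangle$. Expanding the squares and using the definition of $\eta$, we obtain
$$\Big|\sum_{k\in\Omega}\|(\mathcal F\alpha)_k\|^2-\theta\|\alpha\|^2\Big|\le\eta\sum_{i\ne j}|\langle\alpha_i,\alpha_j\rangle|\le\eta\sum_{i,j}\|\Delta_j\alpha_i\|^2\le m\eta\|\alpha\|^2 .\tag{7.3}$$

**Step 2: Separate the part of $\alpha$ that is aligned with $x$.** Put $A=S\alpha$, $\alpha^0=\alpha-S^*A$ and $w=\mathcal F\alpha^0$. Then $\alpha^0=\Pi\alpha^0$ has degree at most $m$, so it also satisfies (7.2) and (7.3).

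By (3.1), $S\alpha^0=\sum_j|x_j|^2\Delta_jA$, which has norm at most $m\eta^2\|A\|$. Consequently,
$$S\alpha^0\approx0,\qquad\|\alpha^0\|^2=\|\alpha\|^2-\|A\|^2+o(1).\tag{7.4}$$
The squared distance between $S^*A$ and $(x_jA\xi_j)_j$ is at most $L\eta^2\mathcal E(A)=o(1)$. Hence
$$\mathcal F\alpha\approx\big(w_k+n^{-1/2}Au_k\big)_k .\tag{7.5}$$

**Step 3: The coordinates of $(w_k)_k$ and of the constant family $(n^{-1/2}A)_k$ are detached.** The two size conditions hold, by (7.2) in the case of $w$.

For $f$ of degree at most $m$, Parseval's identity and the bound $\|\mathbb E_i[\bar\xi_{il}f]\|\le\|\Delta_if\|$ give
$$\frac1n\sum_k\|b_{kl}f\|^2\le\sum_i|x_i|^2\|\Delta_if\|^2\le m\eta^2\|f\|^2 .\tag{7.6}$$
The same bound holds for $b'_{kl}$, and it remains true when some indices $i$ are omitted from the sums that define these operators. This settles the constant family.

For $w_k$, write
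$$b_{kl}w_k=\frac1{\sqrt n}(S\alpha^0)e_l+\frac1{\sqrt n}\sum_j\omega^{kj}G_{kj},\qquad G_{kj}=\sum_{i\ne j}\omega^{-ki}\bar x_i\,\mathbb E_i[\bar\xi_{il}\alpha^0_j].$$
The squared norms of the first terms sum over $k$ to at most $\|S\alpha^0\|^2=o(1)$. Since $\Delta_jG_{kj}=G_{kj}$, inequalities (1.4) and (7.6) bound the corresponding sum for the second terms by
$$\frac mn\sum_{k,j}\|G_{kj}\|^2\le m^2\eta^2\|\alpha^0\|^2=o(1).$$

For $b'_{kl}w_k$, the terms with $i\ne j$ are treated in the same way. The terms with $i=j$ give $n^{-1/2}\sum_j\omega^{2kj}x_j\mathbb E_j[\xi_{jl}\alpha^0_j]$. By Parseval's identity, their squared norms sum to at most $2\eta^2\|\alpha^0\|^2=o(1)$.

**Step 4: Replace $u_k$ by $\zeta$.** Let $\Phi(u)$ be either $p(u)$ or $\mathbf 1_{|u|\le r}I$. We claim that
$$\sum_{k\in\Omega}\big\langle(\mathcal F\alpha)_k,\Phi(u_k)(\mathcal F\alpha)_k\big\rangle=\sum_{k\in\Omega}\Big\langle w_k+\frac{A\zeta}{\sqrt n},\ \Phi(\zeta)\Big(w_k+\frac{A\zeta}{\sqrt n}\Big)\Big\rangle+o(1).\tag{7.7}$$
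Substitute (7.5) on the left. For fixed $M$, replace $Au_k$ by $Au_k\mathbf 1_{|u_k|\le M}$, and truncate $A\zeta$ in the same way. After expansion in coordinates, the truncated identity is a sum of boundedly many instances of Lemma 7.1, which applies by Step 3.

It remains to control the truncation. Since $|g|=1$, Parseval's identity gives $n^{-1}\sum_k|u_k|^2=L=\mathbb E|\zeta|^2$ identically. Applying Lemma 7.1 with $\varphi(u)=|u|^2\mathbf 1_{|u|\le M}$ and subtracting, we find
$$\frac1n\sum_k\mathbb E\big[|A|^2|u_k|^2\mathbf 1_{|u_k|>M}\big]=\|A\|^2\,\mathbb E\big[|\zeta|^2\mathbf 1_{|\zeta|>M}\big]+o(1).$$
Letting $M\to\infty$ proves (7.7).

**Step 5: Evaluate the Gaussian integrals.** Both choices of $\Phi$ are even, so the cross terms on the right of (7.7) vanish. We have $\mathbb Ep(\zeta)=I/L$. The vector $\zeta/|\zeta|$ is uniform on the unit sphere and independent of $|\zeta|$, so
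$$\mathbb E_\zeta\,\frac{|\zeta^*A\zeta|^2}{|\zeta|^2}=L\cdot\frac{|A|^2+|\operatorname{tr}A|^2}{L(L+1)} .$$
Take $\Phi=p$, and apply (7.3) to both $\alpha$ and $\alpha^0$. Including the frequencies outside $\Omega$, we get
$$\langle\alpha,P\alpha\rangle=(1-\theta)\|\alpha\|^2+\frac\theta L\|\alpha^0\|^2+\theta\,\frac{\|A\|^2+\|\operatorname{tr}A\|^2}{L+1}+o(1).$$
By (7.4), this is (a).

Finally, $p_r(u)-p(u)\preceq\mathbf 1_{|u|\le r}I$. For this choice of $\Phi$, the right side of (7.7) is at most $r^2\|\alpha^0\|^2+r^2\|A\|^2+o(1)$. By (7.4), this proves (b). ∎
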